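# Learning layered and large-alphabet probabilistic automata in general position from random rich samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rich sample lists words together with their exact probabilities of being a prefix in a target stochastic language. We show that rich samples drawn at random suffice to learn nondeterministic probabilistic automata in polynomial time. No query is used, and the bounds depend neither on singular values nor on any separation between states.

The words must come from a *spread* source, whose conditional letter probabilities lie between $\rho^K$ and $\rho$ for a fixed $K$. This source may be the target itself. The unknown structure may be any layered automaton. It may also be any automaton whose states are all terminal, cycles included, if $\rho$ is at most an inverse polylogarithm. On each such structure, the result holds for all parameters outside a proper algebraic set.

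The output is a program, not a probabilistic automaton. It never returns a wrong probability, and with high probability it answers on all but an $\epsilon$ fraction of the source. Under a cryptographic assumption, the layered result fails if either the probabilities or the exceptional set are removed.

## Introduction

The main difficulty in inferring a probabilistic finite automaton (PFA) or a hidden Markov model (HMM) is that its structure is unknown. Esposito, Lemay, Denis and Dupont [1] studied this problem with *rich samples*, in which every word carries its exact prefix probability. They identify probabilistic residual automata from a characteristic sample, that is, a sample suited to the target. Rich samples are now a natural form of data, since they are what a language model produces when it scores a corpus. A corpus, however, has no reason to be characteristic. We ask whether random words are enough, and whether the target needs to be residual.

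Without probabilities, PFA can be identified in the limit [2], but learning them efficiently is as hard as learning noisy parities [3]. The known polynomial algorithms for broad classes need a deterministic structure with separated states [4, 5] or well-conditioned matrices [6, 7].

The closest results concern generic models. Huang, Ge, Kakade and Dahleh [8] recover almost every stationary HMM from the exact probabilities of words of logarithmic length. Genericity is there relative to the complete graph, so all sparse structures lie in a null set. Sharan, Kakade, Liang and Valiant [9] point out this limitation. They learn sparse, well-conditioned models with few short cycles and random emissions. Smoothed models are treated in [10].

General targets can be learned when the learner chooses the words [11, 12, 13]. For random words, Boolean information on the possible next letters does not remove cryptographic hardness [14].

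We give a polynomial algorithm which uses only random words and their prefix probabilities. It applies to almost all parameters on two kinds of structures:

- every layered structure, that is, a time-varying HMM with arbitrary transition graphs;
- every structure whose states are all terminal, if no letter of the source has more than an inverse polylogarithmic probability.

In both cases the source must be spread. Nothing is assumed about ambiguity, residuality or the rank of the transition matrices.

The algorithm of [1] needs a characteristic sample to ensure that relations observed between residual languages are true. A relation observed on short suffixes may indeed be false, even for generic parameters. We prove that it *becomes true* once one more block of letters has been read, except for a few blocks, and that a small set containing these blocks can be computed from the sample.

Section 1 fixes the notation and Section 2 defines general position. Section 3 proves the result on relations between residual languages. Section 4 presents the algorithm and the main theorem. Section 5 shows that both the probabilities and general position are needed.

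## 1 Probabilistic automata and rich samples

Let $\Sigma$ be an alphabet of $k\ge2$ letters. A PFA $A=\langle\Sigma,Q,\varphi,\iota,\tau\rangle$ has an initial distribution $\iota$, transition probabilities $\varphi(q,a,q')$ and stopping probabilities $\tau(q)$, with

$$\tau(q)+\sum_{a,q'}\varphi(q,a,q')=1.$$

All our automata stop almost surely from every state. We write $p_A$ for the generated stochastic language and

$$f(u)=p_A(u\Sigma^*)=\sum_{q,q'}\iota(q)\varphi(q,u,q').$$

For finite sets of words $U$ and $W$, let $H[U,W]$ be the matrix $(f(uw))_{u\in U,w\in W}$. If $A$ has at most $n$ states, this matrix has rank at most $n$. Up to the factor $f(u)$, its row $u$ lists prefix probabilities of the residual language $u^{-1}p_A$. A linear relation between rows is thus a relation between residual languages, tested on $W$ only.

We fix a horizon $T\ge1$. A *source* is a stochastic language $D$, possibly different from $p_A$.

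**Definition 1.** *A* random rich sample *of size $N$ is obtained by drawing $N$ independent words from $D$ and recording $(u,f(u))$ for each of their prefixes $u$ of length at most $T$. These prefixes are said to* occur *in the sample.*

**Definition 2.** *Let $0<\rho<1$ and let $K\ge1$ be an integer. The source $D$ is $(\rho,K)$*-spread *if, for all $|u|<T$ and all $a\in\Sigma$,*

$$\rho^K D(u\Sigma^*)\le D(ua\Sigma^*)\le\rho\, D(u\Sigma^*).$$

This implies $k\le\rho^{-K}$. The uniform distribution on $\Sigma^T$ is $(1/k,1)$-spread. A PFA is spread if each state it can occupy before time $T$ emits each letter with probability in $[\rho^K,\rho]$. A spread source need not be finite-state or mixing.

## 2 Probabilistic automata in general position

The *structure* of a PFA consists of its states and the supports of $\iota$, $\varphi$ and $\tau$.

**Definition 3.** *A structure is* layered *if $Q$ is partitioned into $Q_0,\dots,Q_T$ so that:*

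- *the initial states lie in $Q_0$ and the terminal states are those of $Q_T$;*
- *every transition goes from some $Q_i$ to $Q_{i+1}$;*
- *every state outside $Q_T$ has an outgoing transition.*

*A structure is* all-terminal *if every state is terminal. Its transitions are then arbitrary.*

The PFA with a given structure form a product of open simplices, one for $\iota$ and one for each state. Deleting one coordinate in each simplex leaves the *free parameters*. Each $f(w)$ is a polynomial in them, with integer coefficients and degree at most $|w|+1$.

**Definition 4.** *A PFA is in* general position *if every matrix $H[U,W]$ with $UW\subseteq\Sigma^{\le T}$ has the largest rank possible on its structure.*

**Proposition 1.** *Consider a structure with at most $n$ states.*

1. *The PFA which are not in general position lie in a proper algebraic subset of the parameter space.*
2. *A PFA whose free parameters are algebraically independent over $\mathbb Q$ is in general position.*
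3. *Draw the free parameters independently and uniformly from sets of at least $n(T+1)(2k^T)^{2n}/\delta$ values, chosen so that every outcome is a PFA on the structure. The result is in general position with probability at least $1-\delta$.*

*Proof.* General position means that every minor of these matrices which is a nonzero polynomial takes a nonzero value. Such a minor has order at most $n$ and degree at most $n(T+1)$. There are at most $(2k^T)^{2n}$ of them. This gives the first two claims. The third follows from the Schwartz–Zippel lemma [18]: a nonzero polynomial of degree $d$ vanishes on at most a fraction $d/s$ of a grid with at least $s$ values per coordinate. □

Thus polynomially many random bits per parameter give general position, however small the perturbation is.

The probabilities of a PFA are tied by normalization. The next lemma removes these ties. Suppose that the free parameters are algebraically independent. Choose positive numbers $\sigma$ and $y_q$, for $q\in Q$, algebraically independent over the field the parameters generate. Define a row vector $\alpha$ and matrices $M_a$ by

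$$\alpha(q)=\sigma\iota(q)/y_q,\qquad M_a(q,q')=y_q\,\varphi(q,a,q')/y_{q'}.$$

Writing $M_w$ for the product along $w$, we have

$$\alpha M_w y=\sigma f(w).\tag{1}$$

**Lemma 1.** *The following families are algebraically independent over $\mathbb Q$.*

1. *For an all-terminal structure: the nonzero entries of $\alpha$, of the $M_a$ and of $y$.*
2. *For a layered structure and any $t\le T$: the nonzero entries of $\alpha$, the nonzero entries of the $M_a$ in the rows $Q_0\cup\dots\cup Q_{t-1}$, and the $y_q$ for $q\in Q_t$.*

*Proof.* It suffices to show that each family generates a field whose transcendence degree is at least the size of the family. Let $i$ be the number of initial states.

(1) Let $e$ be the number of transitions. The field contains $y$, $\varphi$ and $\sigma\iota$, hence also $\sigma$ and $\iota$. Its transcendence degree is at least $(i-1)+e+|Q|+1$, which is the size of the family.

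(2) Let $s$ be the number of states in the layers before $Q_t$, and let $e$ be the number of transitions leaving them. For these states, $y_q=\sum_{a,q'}M_a(q,q')y_{q'}$. By downward induction, the field contains $y_q$ for all $q$ in $Q_0\cup\dots\cup Q_t$. It therefore contains $\sigma$, $\iota$ and the probabilities of the $e$ transitions. Its transcendence degree is at least

$$(i-1)+(e-s)+(s+|Q_t|)+1=i+e+|Q_t|.\qquad\square$$

## 3 Linear relations between residual languages

Fix integers $\ell,r\ge1$. A *repetition* in a word is a position whose letter has appeared earlier in the word. We define a set $V$ of *blocks* and a number $m$ as follows.

- For a layered structure, $V=\Sigma^\ell$ and $m=n$.
- For an all-terminal structure, $V$ is the set of words of length $\ell$ with at most $r$ repetitions, and $m=n\ell^{2\ell}k^r$.

**Definition 5.** *A block $v$ is* safe *for a set of words $U$ if there are $m+1$ pairwise disjoint subsets of $V$, possibly empty, such that column $v$ of $H[U,V]$ lies in the span of the columns of each subset.*

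**Theorem 1.** *Let $A$ be a layered or all-terminal PFA with at most $n$ states, in general position. Let $U\subseteq\Sigma^t$ with $t+\ell\le T$, and let $v$ be safe for $U$. If*

$$\sum_{u\in U}\lambda_u f(uv')=0\quad\text{for all }v'\in V,\tag{2}$$

*then*

$$\sum_{u\in U}\lambda_u f(uvx)=0\quad\text{for all }x\text{ with }t+\ell+|x|\le T.\tag{3}$$

We first show that the conclusion holds for all but $m$ blocks. These exceptional blocks are unknown to the learner, so we then show that the conclusion passes from the other blocks to every safe one.

### 3.1 Flat blocks

The next lemma compares the vectors $P_vy$ with vectors $P_vy_v$ in which every word has its own final vector. It uses the Cauchy–Binet description of generic ranks which is classical in the theory of structured matrices [17].

**Lemma 2.** *Let $F\subseteq\mathbb R$ be a finitely generated field and let $C_0,\dots,C_j$ be matrices over $F$. Let $N_{i,a}$ be matrices indexed by $1\le i\le j$ and $a$ in a finite set $\Sigma_i$. Suppose that their nonzero entries, together with the entries of a vector $y$, are algebraically independent over $F$. For $v\in\Sigma_1\times\dots\times\Sigma_j$, put*

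$$P_v=C_0N_{1,v_1}C_1\cdots N_{j,v_j}C_j.$$

*If $C_0$ has at most $n$ rows, then for all but at most $n$ words $v$, every column of $P_v$ lies in the span of the vectors $P_xy$, $x\in\Sigma_1\times\dots\times\Sigma_j$.*

*Proof.* Choose a vector $y_v$ for each word $v$, with new algebraically independent entries.

**The families $(P_vy)_v$ and $(P_vy_v)_v$ have the same rank.**

For $p\in\Sigma_1\times\dots\times\Sigma_i$, let $B_p$ be the matrix whose columns are

$$C_iN_{i+1,x_{i+1}}C_{i+1}\cdots N_{j,x_j}C_j\,y,\qquad x\in\Sigma_{i+1}\times\dots\times\Sigma_j.$$

Define $B'_p$ in the same way, with $y_{px}$ in place of $y$. We prove by downward induction on $i$ that a set of rows is independent in $B_p$ if and only if it is independent in $B'_p$.

For $i=j$, both matrices have one column. In both, an entry is nonzero exactly when the corresponding row of $C_j$ is nonzero.

Let $i<j$. Call *edge* a triple $e=(q,a,q')$ such that $\theta_e=N_{i+1,a}(q,q')$ is nonzero. Then

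$$B_p=R\,\mathrm{diag}(\theta)\,G.$$

Here column $e$ of $R$ is column $q$ of $C_i$. Row $e$ of $G$ equals row $q'$ of $B_{pa}$ on the columns beginning with $a$, and is zero elsewhere. Likewise $B'_p=R\,\mathrm{diag}(\theta)\,G'$.

Different letters use disjoint columns of $G$. So a set of rows of $G$ is independent exactly when, for each $a$, its edges labelled $a$ have distinct targets and these targets index independent rows of $B_{pa}$. By induction, $G$ and $G'$ have the same independent sets of rows.

The Cauchy–Binet formula gives

$$\det B_p[I,J]=\sum_{|E|=|I|}\det R[I,E]\;\det G[E,J]\prod_{e\in E}\theta_e.$$

The $\theta_e$ are algebraically independent over the field generated by the entries of $R$ and $G$. Hence the sum is nonzero exactly when one of its terms is nonzero. The rows $I$ of $B_p$ are therefore independent if and only if some independent set $E$ of rows of $G$, of size $|I|$, has $\det R[I,E]\ne0$. The same criterion holds for $B'_p$ and $G'$. This completes the induction, and the case $i=0$ gives the claim.

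**All but $n$ words have the required property.**

Let $d\le n$ be the common rank. Choose a set $B$ of $d$ words such that $(P_xy_x)_{x\in B}$ is a basis of the span $W'$ of the second family.

If $v\notin B$, then $P_vy_v\in W'$. The entries of $y_v$ are algebraically independent over a field containing those of $P_v$ and of this basis. Hence all the columns of $P_v$ lie in $W'$.

Consider the matrix formed by all the vectors $P_xy_x$ and all the columns of the $P_v$ with $v\notin B$. Its rank is $d$, so its minors of order $d+1$ vanish as polynomials in the $y_x$. After substituting $y$ for each $y_x$, its rank is still at most $d$. But the vectors $P_xy$ alone have rank $d$, so they span all its columns. □

Now use representation (1). In the layered case, fix $t\le T-\ell$, and restrict $M_v$ to $Q_t\times Q_{t+\ell}$ and $y$ to $Q_{t+\ell}$. Call a block $v$ *flat* if every column of $M_v$ lies in the span of $\{M_xy\mid x\in V\}$.

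**Lemma 3.** *At most $m$ blocks are not flat.*

*Proof.* In the layered case, apply Lemma 2 with $j=\ell$, $\Sigma_i=\Sigma$ and identity matrices $C_i$. Take for $N_{i,a}$ the part of $M_a$ between $Q_{t+i-1}$ and $Q_{t+i}$. Lemma 1 gives the required independence.

In the all-terminal case, the *template* of a block consists of the partition of its positions into classes of equal letters, together with the letters of the classes of size at least two. There are at most $r$ such classes, hence at most $\ell^\ell k^r$ templates.

Fix a template with $j$ singleton classes. If $j=0$, it describes one block. Otherwise, give each letter not specified by the template a colour in $\{1,\dots,j\}$, uniformly and independently. Consider the words obtained by placing a letter of colour $i$ at the $i$-th singleton position, for each $i$. They all have this template, so they are blocks.

Lemma 2 applies to these blocks. The $N_{i,a}$ are the matrices $M_a$ of the letters of colour $i$, and the $C_i$ are products of matrices of specified letters. So at most $n$ of these blocks are not flat.

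Each block with this template is among them with probability $j^{-j}$. Taking expectations, the template has at most $nj^j\le n\ell^\ell$ blocks which are not flat. Summing over the templates gives the bound. □

### 3.2 Safe blocks

The following lemma is a classical property of spaces of matrices of bounded rank, going back to Flanders [16].

**Lemma 4.** *Let $H(y)$ be a matrix whose entries are linear forms in $y$ over a field $F\subseteq\mathbb R$. Suppose that the entries of $y$ are algebraically independent over $F$. If $\lambda$ and $\mu$ are real vectors with $\lambda H(y)=0$ and $H(y)\mu=0$, then $\lambda H(y')\mu=0$ for every real vector $y'$.*

*Proof.* Let $d$ be the rank of $H(y)$. Its minors of order $d+1$ vanish identically in $y$. Hence $H(y)+sH(y')$ has rank at most $d$ for every real $s$.

Change bases so that $H(y)=\left(\begin{smallmatrix}I_d&0\\0&0\end{smallmatrix}\right)$. For $i,j>d$, the minor of $H(y)+sH(y')$ on rows $1,\dots,d,i$ and columns $1,\dots,d,j$ equals $sH(y')_{ij}+O(s^2)$. So $H(y')_{ij}=0$. In these bases, $\lambda$ and $\mu$ vanish on the first $d$ coordinates, which gives the result. □

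*Proof of Theorem 1.* Safety is a condition on the ranks of submatrices of $H[U,V]$. The implication from (2) to (3) says that $H[U,V]$ and $H[U,V\cup\{vx\}]$ have the same rank. All PFA in general position on a given structure share these ranks. By Proposition 1, we may therefore assume that the free parameters are algebraically independent, and use (1).

Put $\xi=\sum_u\lambda_u\alpha M_u$. By (2), $\xi M_{v'}y=0$ for all $v'\in V$. Hence $\xi M_b=0$ for every flat block $b$.

By Lemma 3, one of the $m+1$ sets of Definition 5 contains only flat blocks. Call it $B$. There are coefficients $\mu_b$ such that

$$f(uv)=\sum_{b\in B}\mu_b f(ub)\quad\text{for all }u\in U.$$

Apply Lemma 4 to the matrix $(\alpha M_uM_{v'}y)_{u\in U,v'\in V}$, with the row relation $\lambda$ and this column relation. Its independence hypothesis holds by Lemma 1. Since $y'$ is arbitrary, we obtain

$$\xi M_v=\sum_{b\in B}\mu_b\,\xi M_b=0.$$

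Multiplying by $M_xy$ gives (3). □

*Example 1.* Unsafe blocks must be excluded. Suppose that layer $t$ has three states, and that the vectors of weights with which the words of $U$ reach them span $\mathbb R^3$. The first state can emit every word. The other two must begin with $a^Lb$ and $a^La$ respectively, where $L>\ell$.

Then $H[U,\Sigma^\ell]$ has rank 2, although the residual languages span a space of dimension 3. Some relation satisfying (2) fails on an extension of $a^\ell$. The matrix reveals the danger, because its column $a^\ell$ is not spanned by the others.

## 4 Learning from random rich samples

### 4.1 Preliminary definitions

The learner knows $\Sigma$, $n$, $T$, $\rho$, $K$, the kind of structure, and two numbers $\epsilon,\delta\in(0,1]$. Put

$$X=\frac{7n^2T}{\epsilon\delta},\quad r=\left\lceil\frac{2\log X}{\log(1/\rho)}\right\rceil,\quad \ell=(2K+1)r,\quad c=\rho^K,\quad N=\lceil Xc^{-4\ell}\rceil,$$

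and define $V$ and $m$ as in Section 3. We have

$$\rho^{r/2}\le 1/X,\qquad k^\ell\le c^{-\ell}\le(X^2/\rho)^{K(2K+1)}.\tag{4}$$

Let $t_j=(T\bmod\ell)+j\ell$ and $J=\lfloor T/\ell\rfloor-1$. Every word $w$ with $t_1<|w|\le T$ has a unique factorization

$$w=uvx,\qquad |u|=t_j,\quad |v|=\ell,\quad 1\le|x|\le\ell,\quad 0\le j<J.\tag{5}$$

The learner outputs a partial function $h$ on $\Sigma^{\le T}$. As in reliable learning [19], it may abstain but must not err. For $|u|=t_j$, the *row* of $u$ is $z(u)=(h(uv))_{v\in V}$. It is defined when all its entries are.

**Definition 6.** *A word $w$ is* covered *by $h$ if $h(ua)$ is defined for every letter $a$ and every prefix $u$ of $w$ with $|u|<T$.*

### 4.2 `rrsPFA` Algorithm

```
rrsPFA
input  : independent random rich samples S, S_0, ..., S_{J-1} of size N
output : a partial function h

begin
  for all w occurring in S with |w| <= t_1 do h(w) <- f(w)
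  for j = 0 to J-1 do
    U_j <- { u | |u| = t_j, u occurs in S_j, z(u) is defined }
    let Z_j be the matrix with rows z(u), u in U_j
    V_j <- V
    repeat m+1 times
      remove from V_j a maximal set of blocks
      whose columns in Z_j are linearly independent
    define h by rule (R) on the words of length t_{j+1}+1, ..., t_{j+2}
  end for
end
```

**Rule (R).** Write $w=uvx$ as in (5), and let $U_j(vx)$ be the set of $u'\in U_j$ such that $u'vx$ occurs in $S_j$. Suppose that $z(u)$ is defined, that $v\in V_j$, and that the linear system

$$z(u)=\sum_{u'\in U_j(vx)}\lambda_{u'}z(u')\tag{6}$$

has a solution. Then choose one and set

$$h(uvx)=\sum_{u'\in U_j(vx)}\lambda_{u'}f(u'vx).$$

Otherwise $h(uvx)$ is undefined.

The algorithm stores the samples, the matrices $Z_j$ and the sets $V_j$. To evaluate $h(w)$, one computes in turn the rows of the prefixes of $w$ of lengths $t_0,t_1,\dots$

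**Theorem 2.** *Let $A$ be a PFA with at most $n$ states, in general position, and let $D$ be a $(\rho,K)$-spread source. Suppose that one of the following holds:*

- *the structure of $A$ is layered;*
- *the structure of $A$ is all-terminal and $\rho\le(9K\log_2X)^{-4}$.*

*Then the output $h$ of* `rrsPFA` *has the following properties.*

1. *For every outcome of the samples, $h(w)=p_A(w\Sigma^*)$ whenever $h(w)$ is defined.*
2. *With probability at least $1-\delta$, the words not covered by $h$ have $D$-probability at most $\epsilon$.*
3. *For fixed $K$, the sample size and the number of arithmetic operations needed to construct and evaluate $h$ are polynomial in $n$, $T$, $1/\rho$, $1/\epsilon$ and $1/\delta$. For rational parameters, the bit complexity is polynomial in these quantities and in the size of $A$.*

*Proof.* **The hypothesis is never wrong.**

We use induction on $|w|$. Values on words of length at most $t_1$ are read from the sample.

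Suppose that (R) defines $h(uvx)$. By induction, $z(u)$ is correct and $Z_j=H[U_j,V]$. The block $v$ survived all $m+1$ removals. By maximality, its column lies in the span of each removed set, so $v$ is safe for $U_j$.

By (6), the row of $u$ is a combination of the rows of $U_j$. Adding it preserves all relations between columns, so $v$ is also safe for $U_j\cup\{u\}$. Theorem 1, applied to relation (6), gives $h(uvx)=f(uvx)$.

**Discarded blocks are rare.**

Condition on any prefix of length $t_j$, with $j<J$, of a word drawn from $D$. We bound the probability that it continues with a word of $\Sigma^\ell\setminus V_j$.

In the layered case, $V=\Sigma^\ell$, and $m\rho^\ell\le n/X$ by (4).

In the all-terminal case, $\rho\le1/2$ gives $r\le3\log_2X$, hence $\ell\le9K\log_2X$. Therefore $\ell^2\rho\le\rho^{1/2}$. Given the preceding letters, each of the next $\ell$ positions is a repetition with probability at most $\ell\rho$. So the probability of continuing with a word of $\Sigma^\ell\setminus V$ is at most

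$$\binom\ell r(\ell\rho)^r\le\rho^{r/2}\le1/X.$$

Moreover,

$$m\rho^\ell=n(\ell^2\rho)^\ell k^r\le n\rho^{\ell/2-Kr}=n\rho^{r/2}\le n/X.$$

In both cases at most $n(m+1)$ blocks are removed from $V$, and each has conditional probability at most $\rho^\ell$. The probability we seek is thus at most

$$1/X+2nm\rho^\ell\le3n^2/X.\tag{7}$$

**The linear systems are usually solvable.**

We use a standard leave-one-out argument [20]. Fix $j$, $v$, $x$ and the samples used before stage $j$. This fixes the set $G$ of words of length $t_j$ whose row is defined.

For a word $w$, put $\zeta(w)=z(u)$ if $w$ begins with $uvx$ for some $u\in G$, and $\zeta(w)=0$ otherwise. These vectors lie in a space of dimension at most $n$. Let $w_1,\dots,w_N$ be the words drawn for $S_j$. System (6) is solvable exactly when $z(u)$ lies in

$$W=\mathrm{span}\{\zeta(w_1),\dots,\zeta(w_N)\}.$$

Let $w$ be a further independent word. Among the $N+1$ vectors, at most $n$ lie outside the span of the others. By symmetry,

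$$\Pr[\zeta(w)\notin W]\le n/(N+1).$$

Any prefix of length $t_j$ is followed by $vx$ with conditional probability at least $c^{2\ell}$. Hence

$$\Pr[w\text{ has a prefix }u\in G\text{ with }z(u)\notin W]\le nc^{-2\ell}/N.$$

There are at most $2k^{2\ell}\le2c^{-2\ell}$ pairs $(v,x)$. The probability that this event occurs for some pair at stage $j$ is therefore at most

$$2nc^{-4\ell}/N\le2n/X.\tag{8}$$

**Most words are covered.**

There are at most $2c^{-2\ell}$ words of length at most $\min(T,t_1)$. Each is absent from $S$ with probability at most $(1-c^{2\ell})^N\le c^{-2\ell}/N$. They all occur, except with probability $2/X$.

Suppose that they all occur, and that $w$ avoids the events of (7) and (8) at every stage. By induction on $j\le J$, if $w$ has a prefix of length $t_j$, then $h$ is defined on all extensions of this prefix by at most $\ell$ letters. So $w$ is covered.

Over the samples and $w$ together, the probability that $w$ is not covered is at most

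$$\frac2X+T\left(\frac{3n^2}X+\frac{2n}X\right)\le\frac{7n^2T}X=\epsilon\delta.$$

Markov's inequality gives the second claim.

**Complexity of the algorithm.**

By (4) and the bound $m\rho^\ell\le n/X$, the numbers $N$, $|V|$ and $m$ are polynomial for fixed $K$. Constructing and evaluating $h$ takes polynomially many Gaussian eliminations of polynomial size. Every input to an elimination is a true value of $f$ on a word of length at most $T$. For rational parameters these values have polynomial size, so bit sizes do not accumulate from one stage to the next. □

### 4.3 Learning the stochastic language

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose that $D=p_A$. With probability at least $1-\delta$, the output gives a polynomial-time generator whose total variation distance from $p_A$ is at most $\epsilon+p_A(\Sigma^{>T})$. The second term is zero for a layered PFA.*

*Proof.* After producing $u$, emit $a$ with probability $h(ua)/h(u)$ and stop with the remaining probability. Also stop if $|u|=T$ or if some $h(ua)$ is undefined. Every covered word $w$ of length at most $T$ is then produced with probability at least $p_A(w)$. □

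The target need not be spread when its structure is *letter-blind*, meaning that two states joined by one letter are joined by all letters. In that case, uniformly random words identify it exactly.

**Corollary 2.** *Let $A$ be a layered, letter-blind PFA with at most $n$ states, in general position, and let $D$ be uniform on $\Sigma^T$. Run* `rrsPFA` *with $\rho=1/k$ and $K=\epsilon=1$, without removing any block. With probability at least $1-\delta$, it returns $h=f$ on all of $\Sigma^{\le T}$.*

*Proof.* Permuting the letters separately at each position maps the PFA on this structure to one another. These permutations therefore preserve the ranks of the matrices $H[U,W]$ with $U\subseteq\Sigma^t$.

Since $k^\ell>n(m+1)$, removing $m+1$ successive bases leaves a block, which is safe for $\Sigma^t$. By symmetry, every block is safe for $\Sigma^t$. Theorem 1 then shows that (R) is correct without any removal.

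Choose a basis of the rows of $H[\Sigma^t,V]$, and apply independent uniform permutations to the letters at the first $t$ positions. The result is again a basis. It has at most $n$ members, each indexed by a uniform word. So every proper subspace of the row space misses at least a fraction $1/n$ of the rows.

By (8) and Markov's inequality, the probability that all rows of length $t_j$ are defined but some system (6) of stage $j$ has no solution is at most $2n^2/X$. The total probability of failure is at most $(2+2n^2T)/X\le\delta$. □

## 5 Role of the hypotheses

Daniely and Vardi [15] assume the existence of local pseudorandom generators of every polynomial stretch. Precisely, for each constant $b>1$, they assume that there is a predicate of constant arity with the following property. Goldreich's generator with $s$ inputs and $s^b$ outputs, built from this predicate and a random hypergraph, cannot be distinguished from uniform in polynomial time with advantage above $1/3$.

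Under this assumption they prove that no efficient algorithm weakly learns $s$-state DFA under the uniform distribution on $\{0,1\}^s$, whatever its hypothesis class.

**Proposition 2.** *Under this assumption, the following hold for binary layered PFA which are $(3/4,5)$-spread, with $D=p_A$.*

1. *No polynomial-time algorithm achieves the conclusions of Theorem 2 from random rich samples for all parameters.*
2. *No polynomial-time algorithm achieves them for all PFA in general position from words without probabilities, even if $h$ need only be within a factor $3/2$ of $f$.*

*Proof.* As in [3, 14], we place the label in a last letter. Given a DFA with $s$ states, build a layered PFA which emits a uniform word $x\in\{0,1\}^s$ while following the DFA. It then emits $1$ with probability $3/4$ if $x$ is accepted and $1/4$ if not, and emits $0$ otherwise. It has $O(s^2)$ states and is $(3/4,5)$-spread. Its random rich samples can be simulated from uniform labelled examples of the DFA.

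(1) The value $f(x1)$ determines whether $x$ is accepted. So the algorithm would learn the DFA.

(2) By Proposition 1, this PFA is a limit of PFA in general position on the same structure. They can be chosen with letter probabilities in $[1/4,3/4]$. The distributions of their samples converge to that of the original PFA.

Run the algorithm on words from the original PFA, with $\epsilon=1/10$, and compare this run with a run on a close enough member of the sequence. With probability at least $1-2\delta$, the test $2^sh(x1)>7/16$ classifies at least $4/5$ of the words $x$ correctly. Again the DFA would be learned. □

*Remark 1.* Our method needs a restriction on the alphabet when there are cycles. Take $n$ isolated states, each initial and terminal, with a loop on $a$ and a loop on $b$. Let $U=\Sigma^t$ with $t\ge n$.

In suitable coordinates, the columns of $H[U,\Sigma^\ell]$ are the $\ell+1$ monomials of degree $\ell$ in two variables, evaluated at $n$ generic points. A typical column is repeated exponentially many times. Yet if $n>\ell+1$, no column of a word of length $\ell+1$ lies in their span. So the layered form of Theorem 1 is false for this structure. This does not show that learning it is hard.

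## Conclusion

For the two kinds of structures considered here, random rich samples from a spread source can replace characteristic samples, and the target need not be residual. In the layered case, the parameters on which the algorithm may fail lie in a proper algebraic set on each structure. An arbitrarily small random perturbation leaves this set. Such a perturbation is invisible in the words themselves, but the algorithm can use it through their probabilities.

The results do not cover cyclic structures over a fixed alphabet, sources which are not spread, or probabilities known only to low precision. Nor does the algorithm return a PFA. Lemma 4 needs no assumption on the alphabet, so it may be a starting point for the first of these questions.
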